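# The Price of Invertibility in Message-Passing Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Invertible Graph Neural Networks (GNNs) can recompute their activations instead of storing them, and they can match the distinguishing power of the Weisfeiler-Leman test. How much extra depth and width does invertibility require? We answer this question for exact, worst-case computation by message passing without node identifiers or global readouts. We give an $L$-layer GNN with one-bit states, on edge-labeled graphs, such that every equivalent invertible GNN with $W$-bit states and $T$ layers satisfies
$$WT=\Omega\Big(L\,2^{\sqrt{2\log_2L}}\big/\sqrt{\log L}\Big).$$
The invertible layers may be arbitrary injective message-passing maps. Coupling layers attain the bound up to a factor $O(\log L)$. We also determine the tradeoff between depth and width, up to a constant factor in depth and a factor $O(\log^2L)$ in width. The bounds hold on undirected graphs of unbounded degree and on directed trees of in-degree $O(W)$. The bound on $WT$ also holds without edge labels, for a GNN with $O(\log L)$-bit states. A topological argument gives the same bounds for continuous real-valued layers on labeled, weighted graphs, with sum aggregation in the undirected case.

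## 1. Introduction

Most neural networks for graphs compute node representations by repeatedly passing messages along edges (Gilmer et al., 2017). Their ability to distinguish nodes is described by the 1-dimensional Weisfeiler-Leman test (1-WL) (Xu et al., 2019; Morris et al., 2019). What they can compute also depends on their depth and width (Loukas, 2020). Depth is costly in training, because backpropagation needs the activations of every layer.

Invertible layers address this cost, since the input of such a layer can be recovered from its output (Gomez et al., 2017). On graphs, they have been used for normalizing flows (Liu et al., 2019) and for networks with a thousand layers (Li et al., 2021). Nikolentzos et al. (2026) introduced the INVGNN model and showed that it matches 1-WL on $n$-node graphs with hidden dimension $2n+1$. They concluded that invertibility costs no expressive power. However, the memory saving is only real if the invertible network is not much wider or deeper than the network it replaces. Distinguishing power does not settle this.

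The corresponding question for reversible computers has a long history. Bennett (1989) gave a general simulation, which is described by a pebble game. Knill (1995) showed that the optimal time-space product of this game on a chain of length $L$ is $L\,2^{(2+o(1))\sqrt{\log L}}$. For the parallel game, Blocki et al. (2022) gave the upper bound $O(L\,2^{2\sqrt{\log L}})$, and Blocki et al. (2025) gave the lower bound $L\,2^{(\sqrt2-o(1))\sqrt{\log L}}$.

These lower bounds apply only to algorithms that store and erase whole intermediate values. Other algorithms can beat pebbling bounds (Lange et al., 2000; Cook & Mertz, 2024). For unrestricted reversible machines, Frank & Ammer (2017) proved that linear-time simulation needs a logarithmic factor more space, relative to an oracle. They also gave a separation with a read-only input, and conjectured that Bennett's method has the optimal time-space product. For recurrent networks, MacKay et al. (2018) identified the inability to forget as a limitation of reversibility.

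In this paper, we prove a counterpart of the Frank–Ammer conjecture for anonymous message passing. For iterated neighborhood majority on edge-labeled graphs, no invertible layers improve on a parallel form of Bennett's method by more than a factor $O(\log L)$ in width times depth. Invertibility thus costs a factor of about $2^{\sqrt{2\log L}}$, which exceeds every power of $\log L$. The lower bounds are our main contribution. They concern exact, worst-case computation, use no oracle, and make no assumption on how the inverse is computed.

## 2. Preliminaries

### 2.1. Notation

Let $[n]=\{1,\dots,n\}$, and let $[\alpha,\beta]$ denote an interval of integers. Multisets are written $\{\!\{\cdot\}\!\}$, and logarithms have base 2. Graphs are finite and simple. An edge from $u$ to $v$ may carry a label $r_{uv}$ from a finite set. The set of in-neighbors of $v$ is $\mathcal N(v)$, and an undirected edge counts in both directions.

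We write $\mathcal U$ for the class of all undirected graphs. We write $\mathcal T_\Delta$ for the class of rooted trees with edges directed toward the root and in-degree at most $\Delta$. Throughout, $L\ge4$ and
$$g=\lceil\log L\rceil,\qquad \lambda=\sqrt{2\log L},\qquad D(L,k)=L\cdot\max\Big\{1,\;2^{(\log L)/k-k/2}\Big\}.$$

### 2.2. Graph Neural Networks

A GNN of depth $T$ has a state space $\Sigma$, an encoder $\iota$, layers $\phi_1,\dots,\phi_T$ and a decoder $\rho$. The encoder maps the input of node $v$ to a state $s_0(v)\in\Sigma$. States are then updated by
$$s_{t+1}(v)=\phi_{t+1}\Big(s_t(v),\ \{\!\{(r_{uv},s_t(u))\mid u\in\mathcal N(v)\}\!\}\Big).\tag{1}$$
The output at $v$ is $\rho(s_T(v))$. We consider two models of width $W\ge1$.

In a *finite-precision GNN*, $\Sigma=\{0,1\}^W$ and all the functions are arbitrary. Computation inside a layer is free and may use any precision.

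In a *real-valued GNN*, $\Sigma=\mathbb R^W$ and edges have weights $\omega_{uv}>0$. The multiset in (1) is replaced by the measure $\sum_u\omega_{uv}\delta_{(r_{uv},s_t(u))}$. For fixed labels and neighbor states, each layer must be jointly continuous in $s_t(v)$ and the weights. This includes sum, mean, max and attention layers. We say that the network uses *sum aggregation* if each layer is a continuous function of $s_t(v)$ and $\sum_u\omega_{uv}\psi_t(r_{uv},s_t(u))$, where $\psi_t$ takes values in a Euclidean space of any finite dimension.

### 2.3. Invertible Layers

On a graph with node set $V$, a layer defines a map $\Sigma^V\to\Sigma^V$. A GNN is *invertible on a class* $\mathcal G$ if all these maps are injective for all graphs in $\mathcal G$. We do not require the inverse to be local.

An *additive coupling layer* (Dinh et al., 2015) splits the state into two parts and adds a message-passing function of one part to the other. For bits, addition is modulo 2. Such a layer is bijective on every graph, and its inverse is again a coupling layer.

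## 3. The Price of Invertibility

**Majority tasks.** Every node has an input $x_v\in\{-1,1\}$ and must output $y_L(v)$, where
$$y_0(v)=x_v,\qquad y_j(v)=\operatorname{sgn}\Big(\sum_{u\in\mathcal N_j(v)}y_{j-1}(u)\Big),\qquad \operatorname{sgn}(0)=1.\tag{2}$$
In the *labeled majority task*, edge labels lie in $[L]$ and $\mathcal N_j(v)=\{u\in\mathcal N(v)\mid r_{uv}=j\}$. An ordinary GNN computes it with depth $L$ and one-bit states.

In the *unlabeled majority task*, edges have no labels, and the input of $v$ also contains a color $c_v\in\mathbb Z_L$. Here $\mathcal N_j(v)=\{u\in\mathcal N(v)\mid c_u=c_v+j\}$. Depth $L$ and $g+1$ bits suffice.

**Invertibility at a node.** Our proofs use only the following consequence of invertibility, which holds in both models.

**Proposition 3.1.** *If a layer $\phi$ is injective on all graphs in $\mathcal U$, then $s\mapsto\phi(s,\mu)$ is injective for every $\mu$. If it is injective on all graphs in $\mathcal T_\Delta$, the same holds for every $\mu$ formed by at most $\Delta$ neighbors.*

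*Proof.* Suppose that $\phi(s,\mu)=\phi(s',\mu)$ with $s\ne s'$. For $\mathcal U$, take two nonadjacent nodes in states $s$ and $s'$, and join both in the same way to a set of nodes that realizes $\mu$. Exchanging the two states does not change the output of the layer. For $\mathcal T_\Delta$, take a star whose leaves realize $\mu$. Changing the state of the root from $s$ to $s'$ does not change the output. □

**Lower bounds.** Our main result is the following.

**Theorem 3.2.** *Let $\mathcal G$ be $\mathcal U$ or $\mathcal T_{80W}$. Consider a finite-precision GNN of width $W$ and depth $T$ that is invertible on $\mathcal G$.*

*(a) If it computes the labeled or the unlabeled majority task on $\mathcal G$, then $T\ge L$ and*
$$WT\ \ge\ \frac{L\,2^\lambda}{96\lambda}.$$

*(b) If it computes the labeled majority task on $\mathcal G$, then $T\ge D(L,k)$ for every integer $k$ with $2^k\ge96Wg$.*

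*Proof.* See Appendix A. □

Infinite precision does not remove this cost. The *leaky task* has edge labels in $[L]$, real inputs $y_0(v)=x_v$, and output $y_L(v)$, where
$$y_j(v)=f\Big(\sum_{u\in\mathcal N_j(v)}\omega_{uv}\,y_{j-1}(u)\Big),\qquad f(z)=\max\{z,z/2\}.$$
This is a LeakyReLU network of width one and depth $L$.

**Theorem 3.3.** *Let $\mathcal G$ be $\mathcal U$ or $\mathcal T_{80W}$, with arbitrary positive edge weights. Consider a real-valued GNN of width $W$ and depth $T$ that is invertible on $\mathcal G$ and computes the leaky task exactly on $\mathcal G$. If $\mathcal G=\mathcal U$, assume that it uses sum aggregation. Then all the bounds in Theorem 3.2(a) and (b) hold.*

*Proof.* See Appendix B. □

**Upper bound.** A parallel arrangement of Bennett's recursion matches these bounds.

**Theorem 3.4.** *In either model, consider any GNN of width $w$ and depth $L$. For every integer $k\ge1$, a network of additive coupling layers with width at most $w(g+1)2^k$ and depth at most $6D(L,k)$ computes the same function on all graphs. Depth exactly $L$ is possible with width $O(w\lambda2^\lambda)$. Sum aggregation is preserved.*

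*Proof.* See Appendix C. □

**Limitations.** The undirected hard instances have large degree. We do not know whether the bounds hold when the degree is a constant independent of $W$, or when nodes have identifiers or global readouts. The exact operator $\exp(\mathbf A)$ of INVGNN is not of the form (1), so the theorems do not apply to it.

Theorem 3.3 concerns exact computation only. For a continuous layer $F$, the invertible map $(h,z)\mapsto(F(h)+\varepsilon z,\,h)$ approximates $F$ on compact sets, although its inverse amplifies errors by $1/\varepsilon$. Theorem 3.2 also covers outputs with error less than 1, since the decoder can round them.

## 4. Consequences

### 4.1. Width and Depth

**Corollary 4.1.** *Among finite-precision GNNs that are invertible on $\mathcal U$ and compute the labeled majority task there, the least value of $WT$ lies between $\Omega(L2^\lambda/\lambda)$ and $O(L\lambda2^\lambda)$.*

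The two bounds differ by $O(\lambda^2)=O(\log L)$. Without invertibility, $WT=L$ suffices. For the same task, width $(g+1)2^k$ permits depth $6D(L,k)$, whereas width at most $2^k/(96g)$ forces depth at least $D(L,k)$.

### 4.2. Comparison with Checkpointing

Checkpointing supplies the activations of any $L$-layer network in reverse order, using $O(\log L)$ stored states per node and $O(L\log L)$ layer evaluations (Griewank, 1992). Taking $k=(2+o(1))\log\log L$ in our lower bounds gives the following.

**Corollary 4.2.** *Under the hypotheses of Theorem 3.2(b) or Theorem 3.3, if $W=O(\log L)$, then*
$$T\ge L^{1+(1/2-o(1))/\log\log L}.$$

On these tasks, an invertible network with the same memory for node states therefore needs asymptotically far more layer evaluations than checkpointing.

### 4.3. Exact Recomputation

To save memory, it is enough to reconstruct the states that actually occur, one block of layers at a time. For short blocks, this costs nearly as much as invertibility.

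**Corollary 4.3.** *Suppose that a finite-precision GNN of width $W$ and depth $T$ computes either majority task on $\mathcal U$ and consists of blocks of $r$ layers. Suppose that, for each block, some $r$ layers of width $W$ recover its input from its output in every run on $\mathcal U$. Then*
$$WT\ge\frac{L\,2^\lambda}{384(r+1)\lambda}.$$

*Proof.* Use $r+1$ registers of $W$ bits. In $2r-1$ coupling steps, compute the output of a block and uncompute its intermediate states. In $2r-1$ further steps, run the recovering layers, subtract their result from the stored input, and uncompute their intermediate states. Only the output remains. This gives an invertible GNN of width $(r+1)W$ and depth less than $4T$, to which Theorem 3.2(a) applies. □

## 5. Conclusion

For exact computation by anonymous message passing on edge-labeled graphs, invertibility increases width times depth by a worst-case factor of $2^{\sqrt{2\log L}}$, up to logarithmic factors. Additive coupling layers are nearly optimal among all invertible layers for this purpose. The main remaining question is whether the same price is paid on undirected graphs of constant degree.

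## A. Proof of Theorem 3.2

The network need not store any intermediate value $y_j$ explicitly. We therefore define what it means for an interval of layers to *expose* such a value. Four lemmas show that, when an interval is cut into pieces, most of the values it exposes are exposed by two different pieces. Iterating this doubling proves the theorem.

Let $\Gamma$ be the trivial group for the labeled task and $\mathbb Z_L$ for the unlabeled task, and put $C=|\Gamma|$. In both tasks, $\mathcal N_j(v)$ consists of nodes of color $c_v+j\in\Gamma$. We call this set *port* $j$ of $v$.

A *profile* is a tuple $p=(c;s_0,\dots,s_T;y_0,\dots,y_L)$. An *environment* for color $c$ is a tuple $a=(a_1,\dots,a_L)$, where $a_j$ is a finite multiset of profiles of color $c+j$. Let $\mu_t(a)$ be the multiset that a node sees in (1) when its ports contain these profiles. An input $x$ and an environment $a$ *generate* a profile of color $c$ through the encoder and Equations (1) and (2).

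**Lemma A.1.** *For each $c\in\Gamma$, there are a set $P_c$ of profiles of color $c$ and a background environment $b^c$ such that:*

1. *$\rho(s_T(p))=y_L(p)$ for all $p\in P_c$.*
2. *Every $y_j$ takes both signs on $P_c$.*
3. *$\sum_{q\in b^c_j}y_{j-1}(q)=0$ for all $j\in[L]$.*
4. *If at most $80W$ profiles are added to $b^c$, with those in port $j$ taken from $P_{c+j}$, then every profile generated by the result lies in $P_c$.*

*For $\mathcal G=\mathcal T_{80W}$, the backgrounds are empty.*

*Proof.* For $\mathcal T_{80W}$, let $P_c$ consist of the profiles of roots of color $c$ in such trees. Property 1 is correctness, property 2 follows by considering paths, and property 3 is trivial. For property 4, attach trees realizing the given profiles to a new root. This does not alter their profiles.

For $\mathcal U$, we must also account for the effect of a parent on its children. A *$t$-profile* is a profile restricted to its color and to the coordinates with index at most $t$. An environment of $t$-profiles generates a $(t+1)$-profile, and generation commutes with truncation.

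Let $P_c^0=\{(c;\iota(c,x);x)\mid x=\pm1\}$. Given the sets $P^t_c$, call an environment *$N$-full* if each $a_j$ consists of elements of $P^t_{c+j}$ and contains every one of them at least $N$ times. The set of $(t+1)$-profiles generated by $N$-full environments is finite, nonempty and decreasing in $N$. Define $P_c^{t+1}$ to be its eventual value.

Truncation maps $P_c^{t+1}$ onto $P_c^t$. This is clear for $t=0$. Inductively, an $N$-full environment over $P^t$ truncates to an $N$-full environment over $P^{t-1}$. Conversely, every sufficiently full environment over $P^{t-1}$ lifts to an $N$-full one over $P^t$. Taking $N$ large proves the claim.

Let $R=\max\{T,L\}$. Truncation from $R+1$ to $R$ is the identity, so $P_c^{R+1}=P_c^R$. Call this set $P_c$. For a sufficiently large $N\ge1$, it is exactly the set generated by $N$-full environments over the sets $P_{c'}$.

To prove property 1, we build an undirected tree whose root is assigned the profile $p$. For each node of depth less than $R$, choose an $N$-full environment that generates its assigned profile. If the node has a parent, the parent's profile occurs in the appropriate port of this environment, and the parent accounts for one such element. Create a child for every remaining element. Give each node the color and input recorded in its assigned profile. By induction on $t$, every node of depth at most $R-t$ has its assigned $t$-profile. The root therefore has profile $p$, and correctness gives property 1.

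Adding profiles to an $N$-full environment keeps it $N$-full. Property 2 follows by induction on $j$, by adding many profiles with the desired sign of $y_{j-1}$ to port $j$. In the same way, we can extend an $N$-full environment to one satisfying property 3. Taking it as $b^c$ gives property 4. □

From now on, all environments are of the form in property 4, and $x$ is fixed. Proposition 3.1 gives the following fact.

> **(★)** If $\mu_t(a)=\mu_t(a')$, then the profiles generated by $a$ and $a'$ have the same state at time $t$ if and only if they have the same state at time $t+1$.

An *item* is a pair $e=(c,j)\in\Gamma\times[0,L]$. For $j\ge1$, its *predecessor* is $e^-=(c+j,j-1)$. This partitions the items into $C$ chains of $L+1$ items each.

A *witness* against $(c,j)$ on an interval $I\subseteq[0,T]$ consists of a *low pair* $p_1,p_2\in P_c$ and a *high pair* $p_3,p_4\in P_c$ such that
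$$\{\!\{s_t(p_1),s_t(p_2)\}\!\}=\{\!\{s_t(p_3),s_t(p_4)\}\!\}\quad\text{for all }t\in I,$$
$$y_j(p_1)+y_j(p_2)<y_j(p_3)+y_j(p_4).$$
Replacing one pair by the other within a port leaves $\mu_t$ unchanged for $t\in I$.

If no witness exists, we say that $I$ *exposes* the item. Let $K(I)$ be the set of items exposed by $I$. It is monotone in $I$, and $K(\emptyset)=\emptyset$ by property 2. If $(c,j)\in K(I)$, then two profiles in $P_c$ with the same states on $I$ have the same $y_j$.

For $I=[\alpha,\beta]$ and $e\in K(I)$, define
$$\operatorname{first}(e)=\min\{t\mid e\in K([\alpha,t])\},\qquad \operatorname{last}(e)=\max\{t\mid e\in K([t,\beta])\}.$$
Suppose that $e$ has a predecessor. We call $e$ a *forward exception* if $e^-\notin K([\alpha,\operatorname{first}(e)-1])$, and a *backward exception* if $e^-\notin K([\operatorname{last}(e),\beta])$.

The next lemma runs the computation forward or backward from a single state, an idea used by Frank & Ammer (2017).

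**Lemma A.2.** *For every interval, each color has at most $W$ forward exceptions and at most $W$ backward exceptions. If $\alpha=0$, there are no forward exceptions.*

*Proof.* Suppose that $(c,j)$ is a forward exception for all $j\in J$, where $|J|=W+1$. For each $j\in J$, choose a witness against its predecessor on $[\alpha,\operatorname{first}(c,j)-1]$.

Given $\sigma\in\{0,1\}^J$, add to port $j$ of the background the low pair if $\sigma_j=0$, and the high pair if $\sigma_j=1$. The values $y_{j-1}$ of the high pair sum to $0$ or $2$. In the latter case, also add two profiles with $y_{j-1}=-1$, regardless of $\sigma$. At most $4(W+1)$ profiles are added in total. The generated profile $p(\sigma)$ thus lies in $P_c$, and it has $y_j=1$ exactly when $\sigma_j=1$.

There are only $2^W$ states, so two distinct vectors $\sigma,\sigma'$ give the same state at time $\alpha$. Among the indices where they differ, choose $j$ with the smallest value of $\operatorname{first}(c,j)$. The two environments have the same $\mu_t$ for $\alpha\le t<\operatorname{first}(c,j)$. By (★), the profiles have the same states on $[\alpha,\operatorname{first}(c,j)]$. This interval exposes $(c,j)$, but the profiles differ in $y_j$, a contradiction.

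If $\alpha=0$, the state at time $\alpha$ does not depend on $\sigma$, so the argument applies with $|J|=1$.

For backward exceptions, choose witnesses on $[\operatorname{last}(c,j),\beta]$, and take distinct $\sigma,\sigma'$ that give the same state at time $\beta$. Choose a differing index $j$ with the largest value of $\operatorname{last}(c,j)$. Applying (★) backward shows that the states agree on $[\operatorname{last}(c,j),\beta]$. This gives the same contradiction. □

A network could try to spread a value over two intervals, so that neither exposes it alone. We next show that this is possible for only a few values. The proof uses the standard Cauchy–Schwarz count of rectangles (cf. Babai et al., 1992).

**Lemma A.3.** *If $I=[\alpha,\gamma-1]$ and $I'=[\gamma,\beta]$, then at most $12WC$ items of $K(I\cup I')$ lie outside $K(I)\cup K(I')$.*

*Proof.* We may assume that both intervals are nonempty. We first show that, for each color $c$, fewer than $10W$ items $(c,j)\in K(I\cup I')$ have a predecessor outside $K(I)\cup K(I')$.

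Suppose that $J$ is a set of $10W$ such indices. For $j\in J$, choose two witnesses against the predecessor, one on $I'$ and one on $I$. Given $\sigma,\tau\in\{0,1\}^J$, add to port $j$ the pair of the first witness selected by $\sigma_j$ and the pair of the second selected by $\tau_j$. Add at most four fixed profiles with $y_{j-1}=-1$, so that the sum in this port is zero when both pairs are high.

At most $80W$ profiles are added in total. The generated profile $p(\sigma,\tau)\in P_c$ has $y_j=1$ exactly when $\sigma_j=\tau_j=1$.

For $t\in I$, the multiset $\mu_t$ depends only on $\sigma$. For $t\in I'$, it depends only on $\tau$. By (★), the states on $I$ are determined by $(s_\gamma,\sigma)$, and those on $I'$ by $(s_\gamma,\tau)$. Hence, if all four profiles in the pairs
$$\{p(\sigma,\tau),\,p(\sigma',\tau')\}\qquad\text{and}\qquad\{p(\sigma,\tau'),\,p(\sigma',\tau)\}\tag{3}$$
have the same $s_\gamma$, then the two pairs have equal state multisets at every time in $I\cup I'$.

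Some value of $s_\gamma$ occurs for at least a fraction $2^{-W}$ of all $(\sigma,\tau)$. Choose $\sigma,\sigma',\tau,\tau'$ independently and uniformly. Two applications of Cauchy–Schwarz show that all four profiles have this value with probability at least $2^{-4W}$. The probability that no $j$ has both $\sigma_j\ne\sigma'_j$ and $\tau_j\ne\tau'_j$ is $(3/4)^{10W}<2^{-4W}$.

Some choice therefore has a common $s_\gamma$ and such an index $j$. Exactly one of the four profiles has $y_j=1$. So (3) is a witness against $(c,j)$ on $I\cup I'$, a contradiction.

It follows that at most $10WC$ of the items counted in the lemma have a successor in $K(I\cup I')$. Every other one ends a maximal segment of a chain within $K(I\cup I')$. Each such segment begins with an item that has $j=0$ or is a forward exception. By Lemma A.2, there are at most $(W+1)C\le2WC$ segments. □

Put $\kappa(I)=|K(I)|/C$. Let $\nu(I)$ be the number of distinct values of $\operatorname{first}$ on $K(I)$. Then $\nu(I)\le|I|$. If $C=1$, then also $\nu(I)\le\kappa(I)$.

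**Lemma A.4.** *Every nonempty interval $I$ satisfies $\kappa(I)\le3W|I|$. For every integer $M\ge1$, it can be partitioned into at most $M$ intervals $I_1,I_2,\dots$ such that*
$$2\kappa(I)\le\sum_m\kappa(I_m)+\frac{3W\nu(I)}{M}+27WM.\tag{4}$$

*Proof.* Divide $K(I)$ into *runs* of consecutive items of a chain, starting a new run at each exception and at each item with $j=0$. There are at most $(2W+1)C\le3WC$ runs. Along a run, $\operatorname{first}$ strictly increases and $\operatorname{last}$ weakly decreases. A run thus has at most $|I|$ items, which proves the first claim.

Cut $I$ into at most $M$ consecutive intervals, each containing at most $\lceil\nu(I)/M\rceil$ values of $\operatorname{first}$. Let $F_m$ be the set of items with $\operatorname{first}(e)\in I_m$, and $G_m$ the set with $\operatorname{last}(e)\in I_m$. Each of these two families partitions $K(I)$.

Apply Lemma A.3 to $I_m$ and the part of $I$ before it. This shows that all but $12WC$ items of $F_m$ lie in $K(I_m)$. Using the part after $I_m$ gives the same for $G_m$. Hence
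$$|K(I_m)|\ge|F_m|+|G_m|-|F_m\cap G_m|-24WC.$$
Since $\operatorname{first}$ and $\operatorname{last}$ move in opposite directions, a run meets $F_m\cap G_m$ for at most one $m$. It does so in at most $\nu(I)/M+1$ items. Summing over $m$ and dividing by $C$ gives (4). □

We can now prove the theorem. By Lemma A.1, the interval $[T,T]$ exposes every item $(c,L)$. The interval $[0,T]$ has no forward exceptions. It therefore exposes all items, and $\operatorname{first}$ strictly increases along each chain. Thus
$$\kappa([0,T])=L+1,\qquad T\ge L.$$

Call a pair $(A,B)$ *valid* if $B\ge27W$ and $\kappa(I)\le A|I|+B$ for all intervals $I$. Since $T+1\le2T$, a valid pair with $B\le L/2$ gives
$$T\ge\frac{L}{4A}.\tag{5}$$
For a valid pair, (4) implies
$$2\kappa(I)\le A|I|+\frac{3W\nu(I)}M+2MB.\tag{6}$$

**Part (a).** For every $i\ge0$, the pair
$$A_i=3W(i+1)2^{-i},\qquad B_i=27W\,2^{i(i-1)/2}$$
is valid. For $i=0$, this follows from Lemma A.4. The step from $i$ to $i+1$ is (6) with $M=2^i$ and $\nu(I)\le|I|$.

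If $W\ge2^\lambda$ or $\lambda<6$, the claim follows from $T\ge L$. Otherwise, take $i=\lfloor\lambda\rfloor-2$. Then
$$B_i\le27\cdot2^{\lambda+(\lambda-2)(\lambda-3)/2}=216\,L\,2^{-3\lambda/2}\le L/2,\qquad A_i\le24W\lambda2^{-\lambda}.$$
Now (5) gives $WT\ge L2^\lambda/(96\lambda)$.

**Part (b).** Here $C=1$. Apply (6) with $M=3Wg$ and $\nu(I)\le\kappa(I)$. Since $2-1/g\ge3/2$, if $(A,B)$ is valid, then so is
$$\Big(\frac{A}{2-1/g},\ 4WgB\Big).\tag{7}$$
As $T\ge L$, we may assume that $(\log L)/k>k/2$. Then $k<\lambda\le g$. Put $r=\lfloor(\log L)/k-k/2\rfloor\le g$, and apply (7) $r$ times to $(A_{k-1},B_{k-1})$.

We have $(1-1/(2g))^r\ge1/2$ and $4Wg\le2^k$. The resulting pair therefore satisfies
$$A\le12Wk\,2^{-k-r}\le2^{-r}/8,$$
$$B\le27W\,2^{(k-1)(k-2)/2+rk}\le54W\,2^{-3k/2}L\le L/2.$$
By (5), $T\ge2^{r+1}L\ge D(L,k)$. □

## B. Proof of Theorem 3.3

Environments are now finite sets of profiles with positive weights, and $\mu_t(a)$ is the corresponding measure. Witnesses and $K(I)$ are defined as before, and (★) still holds. The argument after Lemma A.3 does not use finiteness of the state space. It therefore suffices to prove Lemmas A.1–A.3 in this model.

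**Lemma A.1.** For $\mathcal T_{80W}$, the proof is unchanged. For $\mathcal U$, let $\Psi^t(p)$ be the vector of all messages $\psi_i(r,s_i(p))$ and all values $y_i(p)$ with $i\le t$. With sum aggregation, a generated $(t+1)$-profile depends only on $x$ and on the aggregated vectors $\sum_q a_j(q)\Psi^t(q)$, for $j\in[L]$.

Let $P^0$ contain the $0$-profiles of all real inputs. Call an environment over $P^t$ *full* if all its aggregated vectors lie in the relative interior of the convex cone generated by $\Psi^t(P^t)$. Let $P^{t+1}$ be the set generated by full environments.

A linear map sends the relative interior of a convex set onto the relative interior of its image (Rockafellar, 1970, Theorem 6.6). By induction, truncation maps $P^{t+1}$ onto $P^t$. As before, we obtain $P=P^R=P^{R+1}$.

A full environment can be rewritten, with the same aggregated vectors, so that a given port contains a given profile of $P$ with any sufficiently small weight. Indeed, subtracting a small multiple of that profile's vector from a relative interior point leaves it in the cone.

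When building the tree, split the weight that a node assigns to a profile among finitely many children. Make each share small enough that the child's environment can be rewritten to contain the parent with that weight. The earlier induction then proves property 1. Adding profiles preserves fullness, so properties 2–4 follow as before.

**Lemma A.2.** Let $\sigma$ range over the unit sphere of $\mathbb R^J$, where $|J|=W+1$. Let $d>0$ be the difference between the two sums of the witness used in port $j$. Give each profile of its low pair weight $(2-\sigma_j)/d$, and each profile of its high pair weight $(2+\sigma_j)/d$. On the interval of the witness, $\mu_t$ does not depend on $\sigma_j$.

At most one further profile, with a fixed weight, makes the sum in the port vanish at $\sigma_j=0$. Then $y_j=f(\sigma_j)$, which is injective in $\sigma_j$.

The state at any fixed time is a continuous function of $\sigma$ with values in $\mathbb R^W$. By the Borsuk–Ulam theorem, it agrees at two antipodal points. This replaces the pigeonhole step, and the rest of the proof is unchanged.

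**Lemma A.3.** We use the following form of the Borsuk–Ulam theorem for a product of spheres (Fadell & Husseini, 1988).

> Let $h_1,h_2,h_3\colon S^m\times S^m\to\mathbb R^W$ be continuous, with parities (odd, even), (even, odd) and (odd, odd) in their two arguments. If $X^WY^W(X+Y)^W\ne0$ in $\mathbb F_2[X,Y]/(X^{m+1},Y^{m+1})$, then they have a common zero.

The condition holds for $m=2W$, because $X^{2W}Y^W$ has coefficient one.

Only the rectangle argument has to be replaced, and $|J|=4W+1$ suffices. Let $E\subseteq\mathbb R^J$ consist of the evaluations on $J$ of real polynomials of degree at most $2W$. Its unit sphere is $S^{2W}$, and each vector on it has at most $2W$ zero coordinates.

For $\sigma,\tau$ on this sphere, weight the two witnesses in port $j$ as above, using $\sigma_j$ and $\tau_j$. After balancing, $y_j=f(\sigma_j+\tau_j)$. This adds at most $9(4W+1)\le80W$ profiles.

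Decompose the continuous map $(\sigma,\tau)\mapsto s_\gamma(p(\sigma,\tau))$ into its four parity components. By the quoted theorem, all but the (even, even) component vanish at some $(\sigma,\tau)$. The four profiles $p(\pm\sigma,\pm\tau)$ then have the same $s_\gamma$.

Choose $j$ with $\sigma_j\tau_j\ne0$, and set $\sigma'=-\sigma$ and $\tau'=-\tau$ in (3). Since $f(z)+f(-z)=|z|/2$, the values $y_j$ of the two pairs sum to $|\sigma_j+\tau_j|/2$ and $|\sigma_j-\tau_j|/2$. These differ, so (3) is a witness on $I\cup I'$. This is the required contradiction. □

## C. Proof of Theorem 3.4

The new state consists of registers of width $w$. An *operation* applies one original layer to one register and adds the result to, or subtracts it from, another register. Several simultaneous operations form a coupling layer if no register is both read and written. This construction preserves continuity and sum aggregation.

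A *routine of span* $\ell$ applies any $\ell$ consecutive layers to a source register, and adds the result to a target register or subtracts it. It never writes the source or reads the target. Its scratch registers start and end at zero. It is *centered* if it takes $2\ell-1$ steps and writes the target only in step $\ell$. A single operation is a centered routine of span one with no scratch registers.

**Serial stage.** Take a routine of span $\ell$ and duration $d$ with $S$ scratch registers. Following Bennett (1989), use registers $R_0,\dots,R_M$, where $R_0$ is the source and $R_M$ the target, and make $2M-1$ calls:

- For $i=1,\dots,M$, call $i$ writes to $R_i$ from $R_{i-1}$.
- For $i=M-1,\dots,1$, call $2M-i$ clears $R_i$ using $R_{i-1}$.

Making the calls one after another gives span $M\ell$, duration $(2M-1)d$ and $M-1+S$ scratch registers.

**Overlapped stage.** If the routine is centered, let call $i$ occupy steps $(i-1)\ell+1$ through $(i+1)\ell-1$. Calls of equal parity do not overlap, so two banks of scratch registers suffice.

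For $0<i<M$, register $R_i$ is written only in steps $i\ell$ and $(2M-i)\ell$. It is read only by calls $i+1$ and $2M-i-1$, which lie strictly between these steps. Every step is therefore a coupling layer, and every call sees the correct source. The result is a centered routine of span $M\ell$ with $M-1+2S$ scratch registers.

**Choice of parameters.** Apply overlapped stages with $M=2,4,\dots,2^k$, followed by serial stages with $M=2^k$. Stop as soon as the span reaches $L$. In the final stage, reduce $M$ to $\lceil L/\ell\rceil$, so that the span is less than $2L$. Append identity layers to the original network as needed.

There are at most $g$ stages. After $i$ overlapped stages, there are at most $i2^i$ scratch registers, and each serial stage adds fewer than $2^k$. Including the source and target, at most $(g+1)2^k$ registers are used.

All $k$ overlapped stages together have span $2^{k(k+1)/2}$. The number of serial stages is thus
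$$r=\max\Big\{0,\ \Big\lceil\frac{\log L}{k}-\frac{k+1}2\Big\rceil\Big\}.$$
Each serial stage at most doubles the ratio of duration to span. The depth is therefore at most $2^{r+1}\cdot2L\le4\sqrt2\,D(L,k)\le6D(L,k)$.

Finally, take $k=\lceil\lambda\rceil$. Then only overlapped stages occur, and at most $k2^k+2=O(\lambda2^\lambda)$ registers are used. Initialize the target to zero. By induction over the stages, the output of the first $j$ original layers is held in a known register after step $j$. We stop after step $L$ and decode that register. □
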